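\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\tr{\operatorname{tr}}
\def\abs#1{{\left| #1 \right|}}

\title{When Should a Kalman Smoother Observe?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A scalar Gauss--Markov time series may be observed, with noise, at a limited
fraction of the time steps, and is then reconstructed from all the data.
We prove that {\it mechanical words} minimise the long-run mean squared error,
for every observation rate and every noise level.
On a ring of $n$ sites with $k$ observations, a single word minimises the trace of
every {\it operator convex} function of the posterior precision matrix and maximises
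its least eigenvalue. It is therefore an A-, D- and E-optimal design at once,
and it solves the noisy leader selection problem on uniform rings.
The proof combines a rearrangement inequality with the
{\it palindromic} symmetry between the past and the future of a mechanical word.
\end{abstract}

\section{Introduction}
Suppose that good measurements of a time series are rationed, and that we want an
accurate record of the whole series. When should we measure?
This is a form of the measurement scheduling problem of Meier, Peschon and
Dressler~\cite{Meier}. It also arises as optimal design for kriging~\cite{Baldi},
as leader selection in consensus networks~\cite{Lin}, and as the single-arm problem
in Whittle's relaxation~\cite{Whittle} when several series share a sensor.
We solve it for the scalar Gauss--Markov model in discrete time.

The corresponding question for the Kalman {\it filter}, which estimates each state
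from earlier data only, was answered by Dance and Silander.
They showed that threshold policies generate mechanical words, and used palindromes to
prove indexability on the assumption that such policies are optimal~\cite{DS15}.
They later removed that assumption and covered a wide class of costs~\cite{DS19}.
Their arguments use the fact that the cost at each time is a function of one real
state, determined by past actions.
The Kalman {\it smoother} has no such state.
Each measurement changes the error at all earlier times as well as all later ones.

Several special cases of the smoothing problem are understood.
If measurements are exact, they cut the series into independent pieces.
Equal spacing is then optimal for the Ornstein--Uhlenbeck process~\cite{Baldi}, and
the best noise-free leaders on a path or ring can be found by dynamic
programming, as shown by Patterson, McGlohon and Dyagilev~\cite{Patterson},
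who leave noisy leaders for future work.
With noise, the best one or two leaders have been characterised~\cite{Fitch},
while larger sets are treated by convex relaxations and greedy methods~\cite{Lin}.
The {\it determinant} of the precision matrix reduces to a product of $2\times2$
matrices, and its maximisation by mechanical words is essentially known from work on
the joint spectral radius~\cite{BM,HMST,Laskawiec}.
The mean squared error is a derivative of the log-determinant, so those
inequalities do not control it.
For the least eigenvalue, Exner~\cite{Exner} studies a continuous loop, on which
exactly equal spacing is always available.
Mechanical words are also known to minimise convex pair
interactions~\cite{Hubbard} and multimodular costs~\cite{Hajek,AGH}.
Our proof uses neither property.

Theorems~\ref{ring} and~\ref{series} below cover every noise level and every
observation rate. We know of no earlier solution for the mean squared error in this
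generality. We state the problems (Section~2), give the results and the ideas behind
them (Section~3), prove them (Section~4) and mark their limits (Section~5).
Two elementary but longer estimates are in the supplementary material.

\section{Problems and Criteria}
A {\it schedule} is a sequence of letters $w_t\in\{0,1\}$.
Letter 0 gives a cheap observation with precision $a\ge0$ and letter 1 gives
an expensive one with precision $b>a$. Precision zero means that nothing is observed.
Throughout, $\delta:=b-a$ and $v_t:=a+\delta w_t$.

{\bf Problem KS1 (time series).}
For a multiplier $m\ne0$, the states $Z_t$ and observations $Y_t$ satisfy
\begin{align*}
Z_1&\sim\mathcal N(0,1), & Z_{t+1}\mid Z_t&\sim\mathcal N(mZ_t,1), &
Y_t\mid Z_t&\sim\mathcal N(Z_t,1/v_t)
\end{align*}
with independent noises. The case $m=1$ is the random walk of~\cite{DS15}.
Given a bound on the long-run fraction of 1s, we wish to minimise
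\begin{align*}
S_n(w):=\frac1n\sum_{t=1}^n\operatorname{Var}(Z_t\mid Y_1,\dots,Y_n)
\qquad\text{as $n\to\infty$.}
\end{align*}
The posterior covariance depends only on the letters played.
So our lower bounds also hold, path by path, for policies that react to the data.

{\bf Problem KS2 (ring).}
For a word $w$ of length $n\ge3$, let $H_w$ be the symmetric matrix with
\begin{align}
\psi^TH_w\psi=\sum_{t\in\Z/n\Z}\left\{(\psi_{t+1}-\psi_t)^2+v_t\psi_t^2\right\}.
\label{H}
\end{align}
This is the posterior precision of a random walk on a ring.
Among words with $k$ ones, a word is {\it A-optimal} if it minimises
the total variance $\tr H_w^{-1}$, {\it D-optimal} if it maximises $\det H_w$,
and {\it E-optimal} if it maximises $\lambda_{\min}(H_w)$.
For $a=0$, the system $dX=-H_wX\,dt+dB$ is a consensus network with noisy leaders at
the 1s of $w$. Its total stationary variance is $\frac12\tr H_w^{-1}$ and its
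convergence rate is $\lambda_{\min}(H_w)$.

\section{Main Results, Key Concepts and Intuition}
The {\it mechanical word} with rate $\rho\in(0,1]$ and phase $\theta\in[0,1)$ has letters
\begin{align*}
w^\theta_t:=\lfloor t\rho+\theta\rfloor-\lfloor(t-1)\rho+\theta\rfloor
\qquad\text{for $t\in\Z$.}
\end{align*}

\begin{theorem}\label{ring}
Suppose $b>a\ge0$, $n\ge3$ and $0<k<n$. Let $w^*$ consist of $n$ consecutive letters
of a mechanical word of rate $k/n$, and let $w$ be any word of length $n$ with $k$ ones.
Then
\begin{enumerate}
\item $\tr f(H_w)\ge\tr f(H_{w^*})$ for every operator convex $f$ on $(0,\infty)$.
Unless $f$ is a polynomial of degree at most two, equality holds only if $w$ is a
rotation of $w^*$.
\item $\lambda_{\min}(H_w)\le\lambda_{\min}(H_{w^*})$.
\end{enumerate}
In particular, $w^*$ is A-, D- and E-optimal.
\end{theorem}

\begin{theorem}\label{series}
Suppose $b>a\ge0$ and $m\ne0$. There is a continuous, strictly decreasing and strictly
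convex function $V$ on $(0,1]$ such that, for every $\rho\in(0,1]$,
\begin{enumerate}
\item $S_n(w)\to V(\rho)$ if $w$ is a mechanical word of rate $\rho$,
\item $\liminf S_n(w)\ge V(\rho)$ for any schedule with
$\limsup\frac1n\sum_{t=1}^nw_t\le\rho$.
\end{enumerate}
The second claim also holds along any subsequence of horizons $n$.
\end{theorem}

This solves some problems with several arms, for the long-run average cost.

\begin{corollary}\label{arms}
\begin{enumerate}
\item If each 1 has price $\mu$ and $\rho\in(0,1]$ minimises $V(\rho)+\mu\rho$,
then mechanical words of rate $\rho$ are optimal.
\item If $k$ out of $N$ identical series get an expensive observation at each time,
then round robin is optimal.
\item If two arbitrary series share one expensive observation at each time, and
$\rho\in(0,1)$ minimises $V_1(\rho)+V_2(1-\rho)$, then it is optimal to choose
between them by a mechanical word of rate $\rho$.
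\end{enumerate}
\end{corollary}

The proofs use the following concepts.

{\bf Words.} We write $pu$ for concatenation and $\tilde u$ for the reverse of $u$.
A word is {\it balanced} if any two of its factors of equal length have numbers of 1s
differing by at most one. A periodic balanced word is mechanical, and the mechanical
words of a given rational rate are shifts of each other~\cite[Chapter~2]{Lothaire}.

{\bf Operator Convexity.} A function $f$ is {\it operator convex} if $H\mapsto f(H)$ is
convex in the positive semidefinite order, for matrices of every size.
Examples are $-\log x$, $x\log x$ and $x^{-p}$ for $0<p\le1$.
Every operator convex function on $(0,\infty)$ has the form (see~\cite{Hiai})
\begin{align}
f(x)=c_0+c_1x+c_2x^2+\int_{[0,\infty)}\frac{(x-1)^2}{x+\lambda}\,d\alpha(\lambda)
\label{lowner}
\end{align}
for a non-negative measure $\alpha$ with $\int(1+\lambda)^{-1}d\alpha<\infty$.

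{\bf Messages.} We measure information by one plus the filter's posterior precision.
In this coordinate the M\"obius transformations of~\cite{DS15} become
\begin{align*}
\phi_0(x):=2+a-1/x,\qquad\phi_1(x):=\phi_0(x)+\delta .
\end{align*}
They are increasing and non-expansive maps of $[1,\infty)$ to itself.
For a finite word $p$, the map $\phi_p$ applies $\phi_{p_1}$, then $\phi_{p_2}$, and so on.
The {\it value} of an infinite word $u$ is
$[u]:=\lim_n\phi_{u_1}\circ\dots\circ\phi_{u_n}(1)$.
It lies in $[1,\bar x]$, where $\bar x>1$ is the fixed point of $\phi_1$.
A prime denotes the derivative in $a$ with $\delta$ fixed. Thus for any letter $e$,
\begin{align}
[eu]=\phi_e([u]),\qquad[eu]'=1+[u]'/[u]^2.
\label{value}
\end{align}
We only need words whose runs of 0s have bounded length.
Their values are bounded away from 1, so the maps contract uniformly.
Hence $[u]$ and $[u]'$ are bounded, and depend exponentially weakly on distant letters.

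The {\it forward} and {\it backward messages} of a two-sided word $w$ are
\begin{align*}
x_t:=[w_tw_{t-1}\cdots],\qquad y_t:=[w_{t+1}w_{t+2}\cdots].
\end{align*}
Let $G$ be the inverse of the operator given by~(\ref{H}) with $\Z$ in place of $\Z/n\Z$.
Its diagonal entry $G_t$ is the smoothed variance at time $t$ of a two-sided random walk.
Column $t$ of $G$ satisfies $\psi_j=\psi_{j+1}/x_j$ for $j<t$ and
$\psi_{j+1}=\psi_j/y_j$ for $j\ge t$.
The equation in row $t$ then gives the two-filter formula~\cite{Fraser}
\begin{align}
G_t=\frac{y_t}{x_ty_t-1}=\frac{x_{t-1}}{x_{t-1}y_{t-1}-1}.
\label{twofilter}
\end{align}
So $G_t+G_{t+1}=C(x_t,y_t)$, where we define
\begin{align*}
C(x,y):=\frac{x+y}{xy-1},\qquad g(x,y):=-\partial_xC(x,y)=\frac{y^2+1}{(xy-1)^2}.
\end{align*}
We set $C(1,1):=\infty$.

{\bf Supermodularity.} The function $g$ decreases in each argument, since
$\partial_yg=-2(x+y)/(xy-1)^3$. So $C$ is {\it supermodular}, meaning that
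\begin{align*}
C(x,y)+C(\hat x,\hat y)\ge C(x,\hat y)+C(\hat x,y)
\qquad\text{if $x\le\hat x$ and $y\le\hat y$.}
\end{align*}
Adding a function of $x$ and a function of $y$ preserves this property.

{\bf Intuition.}
Given the distributions of the two messages, a supermodular cost is least when large
forward messages are paired with small backward messages.
Mechanical words pair them in exactly this way, because the past at phase $\theta$
is the mirror image of the future at phase $1-\theta$.
(This opposite ordering is familiar from the Burrows--Wheeler transform~\cite{Mantaci}.)
As in the dual of a transport problem, we therefore look for a bound
\begin{align}
C(x,y)\ge\nu-\Phi(x)-\Phi(y)
\label{dual}
\end{align}
which is tight on the mechanical word. Such a bound separates the past from the future.

We take $\Phi(x)$ to be the integral from $\phi_0(x)$ to $x$ of a function $W$ with
period $\delta$. An expensive observation moves a message by exactly one period.
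So sums of $\Phi$ telescope, and the time average of the right side of~(\ref{dual})
is the same for {\it all} words of a given rate.
Building a telescoping term from a candidate optimum follows Bousch's method in
ergodic optimisation~\cite{Bousch}.

The messages of the mechanical word lie in an interval $I$ of length $\delta$.
On $I\times I$, inequality~(\ref{dual}) follows from supermodularity.
The difficulty is that other words leave this square, and $W$ has infinitely many jumps.
However, each jump comes from swapping the middle letters of one word
$\tilde c\,01\,c$, which is a palindrome apart from those letters.
This lets us find the sign of the jumps and compare $W$ with a single rational function.

\section{Proof of Main Results}
\subsection{Mechanical Words}
Fix an irrational $\rho\in(0,1)$. Let $c$ be the word with letters
$c_t:=\lfloor(t+1)\rho\rfloor-\lfloor t\rho\rfloor$ for $t\ge1$, and put $x_*:=[c]$.
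From $x_*$ we define
\begin{align}
\begin{aligned}
x_-&:=\phi_0(x_*), & x_+&:=x_-+\delta, & I&:=[x_-,x_+],\\
r&:=1/x_*, & z&:=x_--1, & P&:=x_-x_+-1.
\end{aligned}
\label{constants}
\end{align}
Let $u^\theta:=w^\theta_1w^\theta_2\cdots$ be the future at phase $\theta$,
and let $u^1$ be its limit as $\theta\uparrow1$. Then $u^0=0c$, $u^\rho=c$ and $u^1=1c$.
Let $x(\theta)$ and $y(\theta)=[u^\theta]$ be the messages of $w^\theta$ at time zero.
For $j\ge1$, let $\theta_j$ be the fractional part of $-j\rho$ and let $p_j$
consist of the first $j-1$ letters of $u^{\theta_j}$.

\begin{proposition}\label{jumps}
Suppose $F$ is a real function of infinite words which changes by $O(q^n)$,
for some $q<1$, between words with a common prefix of length $n$. Then
\begin{enumerate}
\item $F(u^{\hat\theta})-F(u^\theta)=\sum_{j:\,\theta<\theta_j\le\hat\theta}
\{F(p_j10c)-F(p_j01c)\}$ for $0\le\theta<\hat\theta\le1$,
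\item $\phi_{p_j}(x(\theta_j))=x_*$,
\item $y(\theta)$ increases strictly from $x_-$ to $x_+$, and $x(\theta)$ is the
left limit of $y$ at $1-\theta$.
\end{enumerate}
\end{proposition}
\begin{proof}
At $\theta=\theta_j$, the number $t\rho+\theta$ is an integer only for $t=j$.
So $w^{\theta_j}=\tilde c\,10\,c$, with the middle letters at times $j$ and $j+1$,
and the left limit is $\tilde c\,01\,c$. This gives Claim~2.

The points $\theta_1,\dots,\theta_n$ cut $[0,1)$ into $n+1$ intervals, on each of which
the first $n$ letters of $u^\theta$ are constant. The changes of $F(u^\theta)$ within
these intervals total $O(nq^n)$. Letting $n\to\infty$ gives Claim~1.

We have $[10c]-[01c]=\delta(1-1/(x_-x_+))>0$. So $y$ jumps upwards at each point of the
dense set $\{\theta_j\}$, and it is strictly increasing by Claim~1. Finally,
$w^\theta_{1-t}=\lceil t\rho-\theta\rceil-\lceil(t-1)\rho-\theta\rceil$ is the left limit
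of the $t^{\rm th}$ letter at phase $1-\theta$.
\end{proof}

By Claim~3, each interior point $x$ of $I$ lies in exactly one interval
$[x(\theta),x(\theta-)]$. We call $\Theta(x):=\theta$ its {\it phase}, and set
$\Theta(x_+):=0$ and $\Theta(x_-):=1$.
The function $\Theta$ is continuous and non-increasing.
The point $x_*$ has phase $1-\rho$, and the points of phase $\rho$ form the interval
$[\phi_0(x_+),\phi_1(x_-)]$.

The jumps of $x(\cdot)$ are at the points $1-\theta_j$, none of which is a $\theta_i$.
This has two consequences. First, the set
\begin{align*}
\Gamma:=\{(x,y)\in I^2:\Theta(x)+\Theta(y)=1\}
\end{align*}
is a monotone curve from $(x_-,x_+)$ to $(x_+,x_-)$. It is symmetric and contains every
pair $(x(\theta),y(\theta))$. Second, all but countably many $x\in I$ are {\it generic},
by which we mean that $\Theta(x)\notin\{0,1,\theta_1,\theta_2,\dots\}$.

For generic $x$ we put $u(x):=u^{\Theta(x)}$ and $h(x):=[u(x)]$.
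Then $h(x)$ is the only $y$ with $(x,y)\in\Gamma$.
The first letter $e$ of $u(x)$ is 1 if and only if $x<x_*$.
As shifting $w^\theta$ adds $\rho$ to its phase modulo one,
$\phi_e(x)$ is a generic point of $I$ and
\begin{align}
u(x)=e\,u(\phi_e(x)).
\label{shift}
\end{align}

\subsection{Certificates}
{\bf Definition.} Consider any number $x_*>1$, with the notation~(\ref{constants}),
any number $\kappa$, and any bounded measurable $W:\R\to\R$ with period $\delta$. Put
\begin{align*}
W_\flat(x)&:=\frac{\kappa}{(x-r)^2}, &
\Phi(x)&:=\int_{\phi_0(x)}^xW, &
D(x,y)&:=C(x,y)+\Phi(x)+\Phi(y)-\nu,
\end{align*}
where $\nu$ is chosen so that $D(x_+,x_-)=0$.
We call $(x_*,\kappa,W)$ a {\it certificate} if the following conditions hold,
the last two almost everywhere.
\begin{itemize}
\item[C1.] $x_-\le x_*\le x_+$ and $1\le\kappa\le\bar\kappa:=(x_-^2+1)/(x_-^2-1)$.
\item[C2.] $D\ge0$ on $I^2$.
\item[C3.] $W\le W_\flat$ on $[1,\phi_1(x_-)]$ and $W\ge W_\flat$ on $[\phi_0(x_+),\infty)$.
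\item[C4.] $W\ge\kappa/P^2$.
\end{itemize}
We often use the simple bounds
\begin{align}
\bar\kappa\le x_-/z,\qquad 2-x_-\le r\le1/x_- .
\label{simple}
\end{align}

To construct a certificate for the irrational rate $\rho$, let
\begin{align*}
K(x,u):=\frac{[u]^2+2[u]'}{(x[u]-1)^2},\qquad\kappa:=1+\frac{2[c]'}{[c]^2},
\qquad W(x):=K(x,u(x))
\end{align*}
for generic $x\in I$, and extend $W$ with period $\delta$.
Note that $W_\flat(x)=K(x,c)$.
From~(\ref{value}) and the identity $\phi_e(x)-1/[u]=[eu]-1/x$ we get
\begin{align}
K(x,eu)=g(x,[eu])+K(\phi_e(x),u)/x^2.
\label{Krec}
\end{align}
So $K(x,u)$ is the rate at which the future costs under $u$ fall as $x$ increases.
By~(\ref{shift}) and periodicity, every generic $x\in I$ satisfies
\begin{align}
W(x)=g(x,h(x))+W(\phi_0(x))/x^2=g(x,h(x))+W(\phi_1(x))/x^2.
\label{Wrec}
\end{align}

\begin{proposition}\label{cert}
Suppose $\rho\in(0,1)$ is irrational. Then this triple $(x_*,\kappa,W)$ is a
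certificate, and $D=0$ on $\Gamma$.
\end{proposition}
\begin{proof}
Every suffix of $c$ has the form $u^\theta$, so its value is in $I$.
Then~(\ref{value}) gives $[c]'\le1/(1-x_-^{-2})$, and C1 follows.

By~(\ref{Wrec}), we have $d\Phi/dx=g(x,h(x))$ almost everywhere on $I$. Therefore
\begin{align*}
\partial_xD(x,y)=g(x,h(x))-g(x,y).
\end{align*}
On $\Gamma$ the right side vanishes except at countably many $x$.
By symmetry, the corresponding expression for $\partial_yD$ vanishes except at countably
many $y$. Integrating along $\Gamma$ from $(x_+,x_-)$ gives $D=0$ on $\Gamma$.

Given $y\in I$, choose $\hat x$ with $(\hat x,y)\in\Gamma$. Then $h(x)\ge y$ for
$x<\hat x$ and $h(x)\le y$ for $x>\hat x$. So $D(\cdot,y)$ is least on $I$ at $\hat x$,
which gives C2. Conditions C3 and C4 are proved in Section~\ref{sec:bounds}.
\end{proof}

\subsection{Leaving the Square}
The next proposition (proved in Section~\ref{sec:exchange}) lets us lower $D$ by moving
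towards $I^2$.

\begin{proposition}\label{exchange}
Suppose $(x_*,\kappa,W)$ is a certificate.
\begin{enumerate}
\item If $1\le y<x_-$ then $D(x_+,y)>D(x_-,y+\delta)$.
\item If $1\le y\le x_-$ and $x_+<x\le\bar x$, then either
$D(x,y)>D(x-\delta,y+\delta)$, or $D(\cdot,y)$ is strictly increasing near $x$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{positive}
Suppose $(x_*,\kappa,W)$ is a certificate. Then $D>0$ on $[1,\bar x]^2\setminus I^2$.
\end{proposition}
\begin{proof}
The function $D$ is symmetric and supermodular, with $D(x_+,x_-)=0$. With C2 this gives
\begin{align}
D(x,x_+)\ge D(x,x_-)\ \text{ for $x\ge x_+$},\qquad
D(x_-,y)\ge D(x_+,y)\ \text{ for $y\le x_-$.}
\label{edges}
\end{align}

Say $x>x_+$ minimises $D(\cdot,x_-)$ on $[x_+,\bar x]$.
Claim~2 of Proposition~\ref{exchange} then gives $D(x,x_-)>D(x-\delta,x_+)$.
If $x-\delta\in I$, the right side is at least $0=D(x_+,x_-)$.
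Otherwise it is at least $D(x-\delta,x_-)$ by~(\ref{edges}).
Both contradict minimality. So $x_+$ is the only minimiser, and
$D(x,x_\pm)>0$ for $x_+<x\le\bar x$.

For $1\le y<x_-$, Claim~1 and~(\ref{edges}) give
$D(x_-,y)\ge D(x_+,y)>D(x_-,y+\delta)$.
Repeating this until the second argument enters $I$ shows that $D(x_\pm,y)>0$.
Thus $D(x_\pm,\cdot)$ is non-negative on $I$ and positive on $[1,\bar x]\setminus I$.

It suffices to show that every minimiser $(x,y)$ of $D$ on $[1,\bar x]^2$ lies in $I^2$.
Say one does not, and take $x\ge y$. Note that $D(x,y)\le0$.
If $x\ge x_+$ and $y\ge x_-$, or if $x\le x_+$ and $y\le x_-$, then supermodularity gives
the contradiction
\begin{align*}
D(x,y)\ge D(x,x_-)+D(x_+,y)>0.
\end{align*}
Otherwise $x>x_+$ and $y<x_-$, and either alternative in Claim~2 contradicts minimality.
\end{proof}

\subsection{Optimality}
For $m=1$ we define $V(\rho):=\int_0^1G_0(w^\theta)\,d\theta$.
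For almost every phase, each letter of $w^\theta$ is unchanged by small changes of a
given rate. So $V$ is continuous on $(0,1]$ by dominated convergence.
It is likewise continuous in $a$.
We regard a periodic word as a stationary random word by shifting it uniformly at random,
and a mechanical word by choosing its phase uniformly.

\begin{proposition}\label{stationary}
Suppose $\rho\in(0,1)$. There is a $\mu>0$ such that every stationary random word with
bounded runs of 0s satisfies
\begin{align}
\E G_0+\mu\,\E w_0\ge V(\rho)+\mu\rho.
\label{tangent}
\end{align}
A periodic word attains equality only if it is mechanical.
Furthermore, $V$ is strictly decreasing and strictly convex.
\end{proposition}
\begin{proof}
Given a certificate, let $U$ be a primitive of $W$ and let $\mu:=\int_IW$,
which is positive by C4. As $x_{t+1}=\phi_0(x_t)+\delta w_{t+1}$ and
$y_{t-1}=\phi_0(y_t)+\delta w_t$, we have
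\begin{align*}
\Phi(x_t)=U(x_t)-U(x_{t+1})+\mu w_{t+1},\qquad
\Phi(y_t)=U(y_t)-U(y_{t-1})+\mu w_t .
\end{align*}
So stationarity, C2 and Proposition~\ref{positive} give
\begin{align*}
2\,\E G_0+2\mu\,\E w_0-\nu=\E D(x_0,y_0)\ge0 .
\end{align*}
If $\rho$ is irrational we use the certificate of Proposition~\ref{cert}.
The mechanical word has $D=0$, so $\nu=2V(\rho)+2\mu\rho$ and~(\ref{tangent}) follows.

If $\rho$ is rational, take irrational rates tending to $\rho$.
Their runs of 0s are uniformly bounded, so $x_*$, $1/z$, $\kappa$ and $W$ are uniformly
bounded. Along a subsequence, $x_*$ and $\kappa$ converge and $W$ converges weak-$*$ in
$L^\infty$ of one period. Then $\Phi$ converges locally uniformly.
Conditions C1--C4 and the equation $\nu=2V(\rho)+2\mu\rho$ pass to the limit,
so~(\ref{tangent}) holds again.

Now take two periodic words, possibly the same, which attain equality.
By Proposition~\ref{positive}, all their messages lie in $I$.
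Say they have factors of equal length whose numbers of 1s differ by two or more.
A shortest such pair has the form $1p1$, $0p0$.
Let $x,\hat x\in I$ be the forward messages just before these factors. Then
\begin{align*}
\phi_1(x)-\phi_0(\hat x)\ge\delta-\abs{x-\hat x}/x_-^2>0 .
\end{align*}
Hence $\phi_{1p}(x)>\phi_{0p}(\hat x)$, and so $\phi_{1p1}(x)-\phi_{0p0}(\hat x)>\delta$.
This is impossible for two points of $I$.
So both words are balanced, hence mechanical, and they have the same rate.

Applied to mechanical words, (\ref{tangent}) gives $V$ a supporting line of negative
slope at every $\rho\in(0,1)$. We just showed that this line cannot meet $V$ at two
rational rates. So $V$ is strictly decreasing and strictly convex.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ring}, Claim 1]
Extend $w$ periodically and put $L(w):=\sum_{t=1}^n\log x_t>0$.
The entries of $H_w^{-1}$ are sums of entries of $G$ over shifts by multiples of $n$,
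and $G_{t,t+jn}=G_te^{-\abs jL(w)}$. Therefore
\begin{align}
\tr H_w^{-1}=\coth(L(w)/2)\sum_{t=1}^nG_t .
\label{images}
\end{align}
By Proposition~\ref{stationary} with $\rho=k/n$, the sum is minimised by the rotations
of $w^*$ and by no other word.

To treat the first factor, put $\zeta_t:=x_t'/(x_t(x_ty_t-1))$.
The two expressions in~(\ref{twofilter}), with $x_t'=1+x_{t-1}'/x_{t-1}^2$, give
\begin{align*}
x_t'/x_t+\zeta_t=G_tx_t'=G_t+\zeta_{t-1}.
\end{align*}
Hence $L'=\sum_tG_t$, so $L(w^*)-L(w)$ is non-increasing in $a$.
It tends to zero as $a\to\infty$, so it is non-negative.
Thus $\tr H_w^{-1}\ge\tr H_{w^*}^{-1}$, with equality only for rotations of $w^*$.

Replacing $a$ by $a+\lambda$ gives the same for $\tr(H_w+\lambda)^{-1}$,
for every $\lambda\ge0$. Now $\tr H_w$ and $\tr H_w^2$ are the same for all words with
$k$ ones, and
\begin{align*}
\frac{(x-1)^2}{x+\lambda}=x-2-\lambda+\frac{(1+\lambda)^2}{x+\lambda}.
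\end{align*}
The claim follows from~(\ref{lowner}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ring}, Claim 2]
Let $\hat x>0$ solve $\hat x(\hat x+\delta)=1$. Define $F(x):=-1/x$ on
$J:=[\hat x,\hat x+\delta)$ and extend it by $F(x+\delta)=F(x)+\delta$.
This is an increasing homeomorphism of $\R$.
For $x>0$, the increment $1/x-1/(x+\delta)$ is at least $\delta$ if and only if
$x\le\hat x$. So $-1/x\le F(x)$ for all $x>0$. Put $F_\lambda:=2+a-\lambda+F$.

Let $\lambda_0:=\lambda_{\min}(H_w)$, let $\psi$ be a positive eigenvector for it, and put
$X_t:=\psi_{t+1}/\psi_t-\delta(w_1+\dots+w_t)$.
The eigenvalue equation and the inequality above give $X_t\le F_{\lambda_0}(X_{t-1})$.
Therefore $F_{\lambda_0}^n(X_0)\ge X_n=X_0-k\delta$.
As $F_\lambda^n(X_0)$ is continuous in $\lambda$ and tends to $-\infty$, there is a
$\lambda\ge\lambda_0$ with $F_\lambda^n(X_0)=X_0-k\delta$.

Choose integers $s_t$ with $\xi_t:=F_\lambda^t(X_0)+\delta s_t\in J$, and put
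$\hat w_t:=s_t-s_{t-1}$. Both $\xi$ and $\hat w$ have period $n$, and $\hat w$ sums to
$k$ over a period. Also
\begin{align*}
\xi_{t+j}=F_\lambda^j(\xi_t)+\delta(s_{t+j}-s_t).
\end{align*}
As $F_\lambda^j(J)$ is a half-open interval of length $\delta$, the sums $s_{t+j}-s_t$
take at most two consecutive values for each $j$. For $j=1$ these values are 0 and 1,
because $0<k<n$. So $\hat w$ is balanced, and it is a rotation of $w^*$.
Finally, $2+a+\delta\hat w_t-\lambda=\xi_t+1/\xi_{t-1}$, so every vector $\chi$ satisfies
\begin{align*}
\chi^T(H_{\hat w}-\lambda)\chi=\sum_t(\xi_t\chi_t-\chi_{t+1})^2/\xi_t\ge0 .
\end{align*}
Thus $\lambda_{\min}(H_{w^*})\ge\lambda\ge\lambda_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{series}]
Divide the posterior precision matrix of $(Z_1,\dots,Z_n)$ by $\abs m$, and change the
signs of alternate states if $m<0$. Call the result $\hat H$.
Replace $a$ by $(a+(1-\abs m)^2)/\abs m$ and $\delta$ by $\delta/\abs m$, and let $H$ be
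the ring matrix of $w_1\cdots w_n$. Then $\hat H$ and $H$ differ only in the four corner
entries, so their difference has rank at most two.
As $S_n=\tr\hat H^{-1}/(n\abs m)$, it suffices to prove both claims for
$\tr\hat H^{-1}/n$, with $V$ as defined above for the new parameters.

{\it Claim 1.} Every time is within a bounded distance of a 1, so $\hat H^{-1}$ and
$H^{-1}$ are bounded uniformly in $n$. Their traces therefore differ by $O(1)$.
In~(\ref{images}), $L\to\infty$, and replacing the periodic extension by the mechanical
word changes $\sum_tG_t$ by $O(1)$. For the mechanical word,
$\frac1n\sum_tG_t\to V(\rho)$. This follows from periodicity if $\rho$ is rational, and
otherwise from equidistribution of the phases, as $G_0(w^\theta)$ is a uniform limit of
step functions.

{\it Claim 2.} Changing a 0 to a 1 lowers every variance. So we may assume that the
number $k_n$ of 1s at horizon $n$ satisfies $k_n/n\to\rho$. For any $\lambda>0$,
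\begin{align*}
\tr\hat H^{-1}\ge\tr(\hat H+\lambda)^{-1}\ge\tr(H+\lambda)^{-1}-2/\lambda
\ge nV^{(\lambda)}(k_n/n)-2/\lambda
\end{align*}
by~(\ref{images}) and Proposition~\ref{stationary}, where $V^{(\lambda)}$ is $V$ with
$a+\lambda$ in place of $a$. Divide by $n$, let $n\to\infty$ and then let
$\lambda\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{arms}]
Along any subsequence on which the rates of all arms converge, Theorem~\ref{series}
bounds the error of each arm from below by $V$ at its limiting rate, where $V(0):=V(0+)$.
This gives Claim~1. For Claim~2, convexity bounds the total error by $NV(k/N)$, and round
robin gives each arm a mechanical word of rate $k/N$. For Claim~3, choose $\theta$ so
that $t\rho+\theta$ is never an integer. Then $1-w^\theta$ is mechanical with rate $1-\rho$.
\end{proof}

\section{Further Work}
Theorem~\ref{ring} does not extend to all convex functions.
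Take $a=0$, $b\to\infty$ and $f(x)=\max(2-x,0)$.
The bounded eigenvalues of $H_{001001}$ tend to $1,1,3,3$ and those of $H_{010001}$ tend
to $2-\sqrt2,2,2,2+\sqrt2$. So $\tr f$ tends to $2$ for the mechanical word and to
$\sqrt2$ for the other.
We conjecture that the theorem does hold for $f(x)=e^{-tx}$ with $t>0$, and hence for all
completely monotone $f$. That would be an analogue of the universal optimality of Cohn and
Kumar~\cite{CohnKumar}. Our method does not reach it, as the past and future are then no
longer summarised by one number each.
We have also left open discounted costs, smoothing with a fixed lag, and vector states.

\section{Supplementary Material: Introduction}
Two results remain to be proved:
\begin{itemize}
\item conditions C3 and C4 of Proposition~\ref{cert}, which follow from
Lemmas~\ref{near}, \ref{floor} and~\ref{far} in Section~\ref{sec:bounds};
\item Proposition~\ref{exchange}, which is proved in Section~\ref{sec:exchange}.
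\end{itemize}
In both sections, for $s\ge1$ we write
\begin{align*}
\varepsilon&:=s-x_-, & Q&:=sx_+-1=P+x_+\varepsilon, & R&:=(s+\delta)x_--1=P+x_-\varepsilon .
\end{align*}
Both $Q$ and $R$ are positive.

\section{Bounds on $W$}\label{sec:bounds}
Here $\rho$ is irrational, and $W$ is only evaluated at generic points and their
translates by multiples of $\delta$. Condition C1 is already known.

\subsection{Swapping Two Letters}
\begin{lemma}\label{swap}
\begin{enumerate}
\item If $1\le s\le x_-+z^2/x_-^2$ then $K(s+\delta,0c)\le K(s,1c)$.
\item If $x\ge1$, $p$ is a finite word and $\phi_p(x)\le x_*+z^2$, then
$K(x,p10c)\le K(x,p01c)$.
\end{enumerate}
\end{lemma}
\begin{proof}
{\it Claim 1.} By~(\ref{value}), $2[0c]'=2[1c]'=\kappa+1$. So
\begin{align}
K(s,1c)=\frac{x_+^2+\kappa+1}{Q^2},\qquad K(s+\delta,0c)=\frac{x_-^2+\kappa+1}{R^2}.
\label{K1c}
\end{align}
As $x_-^2+\kappa+1\le x_-^2+\bar\kappa+1=x_-^2\bar\kappa$ and $\bar\kappa\ge1$, we have
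\begin{align*}
\frac{x_+^2+\kappa+1}{x_-^2+\kappa+1}\ge1+\frac{2x_-\delta+\delta^2}{x_-^2\bar\kappa}
\ge\left(1+\frac{\delta}{x_-\bar\kappa}\right)^2 .
\end{align*}
Since $Q/R=1+\delta\varepsilon/R$, it suffices that $\varepsilon/R\le1/(x_-\bar\kappa)$.
This is clear if $\varepsilon\le0$. Otherwise $R\ge P\ge z$, so
$\varepsilon/R\le z/x_-^2\le1/(x_-\bar\kappa)$ by~(\ref{simple}).

{\it Claim 2.} Expand both sides $\abs p+1$ times using~(\ref{Krec}).
The weights and the first arguments of $g$ agree.
Each term involving $g$ is smaller for $p10c$, as $[10c]>[01c]$.
The remaining terms are equal multiples of $K(s+\delta,0c)$ and $K(s,1c)$, where
$s=\phi_0(\phi_p(x))\le x_-+z^2/x_*^2$. So Claim~1 applies.
\end{proof}

\begin{lemma}\label{near}
We have $W\le W_\flat$ on $[1,\phi_1(x_-)]$ and $W\ge W_\flat$ on $[\phi_0(x_+),x_+]$.
\end{lemma}
\begin{proof}
We apply Proposition~\ref{jumps} to $F=K(x,\cdot)$. By Claim~2 of that proposition and
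Lemma~\ref{swap}, the jump at $\theta_j$ is non-positive whenever
$x\le x(\theta_j)+z^2$, since $\phi_{p_j}$ is increasing and non-expansive.

In particular, for $x\in I$ the function $\theta\mapsto K(x,u^\theta)$ is non-increasing
on $[0,\Theta(x)]$. This gives $W(x)\le K(x,0c)$ on $I$. If $x\le\phi_1(x_-)$ then
$\Theta(x)\ge\rho$, so it also gives $W(x)\le K(x,c)=W_\flat(x)$.

For $1\le x<x_-$, that function is non-increasing on all of $[0,1]$.
Choose $j\ge1$ with $x+j\delta\in I$. Using Claim~1 of Lemma~\ref{swap},
\begin{align*}
W(x)=W(x+j\delta)\le K(x+j\delta,0c)\le K(x+\delta,0c)\le K(x,1c)\le K(x,c).
\end{align*}

Finally, let $x\in[\phi_0(x_+),x_+]$, so that $\Theta(x)\le\rho$.
If $\Theta(x)<\theta_j<\rho$ then $x(\theta_j)\ge\phi_1(x_-)$, and~(\ref{simple}) gives
\begin{align*}
x-x(\theta_j)\le x_+-\phi_1(x_-)=1/x_--r\le z^2/x_-\le z^2 .
\end{align*}
So all jumps between $\Theta(x)$ and $\rho$ are non-positive, and $W(x)\ge K(x,c)$.
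\end{proof}

\subsection{Runs of Zeros}
To carry a lower bound along a run of 0s we use the function
\begin{align*}
\Lambda(x,y):=g(x,y)/(1-x^{-2}),
\end{align*}
which decreases in each argument.

\begin{lemma}\label{concave}
Suppose $\xi_0,\dots,\xi_\ell$ and $\eta_0,\dots,\eta_\ell$ lie in $I$, with
$\xi_{i+1}=\phi_0(\xi_i)$ and $\eta_i=\phi_0(\eta_{i+1})$.
Then $\Lambda(\xi_i,\eta_i)$ is a log-concave sequence.
\end{lemma}
\begin{proof}
Put $A:=2+a$. Choose positive sequences with $\psi_{i+1}=\xi_i\psi_i$ and
$\chi_i=\eta_i\chi_{i+1}$. Both solve the recurrence $\psi_{i-1}+\psi_{i+1}=A\psi_i$
for $1\le i\le\ell$. So $\omega:=\psi_{i+1}\chi_i-\psi_i\chi_{i+1}$ is constant, and
\begin{align*}
\Lambda(\xi_i,\eta_i)=\frac1{\omega^2}\cdot(\chi_i^2+\chi_{i+1}^2)\cdot
\frac{(\psi_i\psi_{i+1})^2}{\psi_{i+1}^2-\psi_i^2}.
\end{align*}
We show that each factor is log-concave. For either sequence, say $\psi$, put
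\begin{align*}
\pi_i&:=\psi_i\psi_{i+1}, & N_i&:=\psi_i^2+\psi_{i+1}^2, &
d_i&:=\psi_{i+1}^2-\psi_i^2, & \gamma&:=N_i-A\pi_i .
\end{align*}
Every $x\in I$ is at least the larger fixed point of $\phi_0$, so $x+1/x\ge A$ and
$\gamma\ge0$. For $1\le i\le\ell-1$ the recurrence gives
\begin{align*}
\psi_{i-1}\psi_{i+1}+\psi_i\psi_{i+2}=A\pi_i-\gamma,\qquad
\psi_{i-1}\psi_{i+2}=\pi_i-A\gamma .
\end{align*}
So $q:=A\gamma/\pi_i$ lies in $[0,1)$, and
\begin{align*}
\pi_{i-1}\pi_{i+1}&=(1-q)\pi_i^2,\\
N_{i-1}N_{i+1}&=(A\pi_i-\gamma)^2+(A\gamma)^2=N_i^2-q(4-q)\pi_i^2,\\
d_{i-1}d_{i+1}&=(A\pi_i-\gamma)^2-(2\pi_i-A\gamma)^2=d_i^2-q^2\pi_i^2 .
\end{align*}
The second line shows that $N_i$ is log-concave. Also
$d_i^2=(A\pi_i+\gamma)^2-4\pi_i^2\ge2q\pi_i^2$, so
$d_{i-1}d_{i+1}/d_i^2\ge1-q/2\ge(1-q)^2$.
With the first line, this shows that $\pi_i^2/d_i$ is log-concave for the increasing
sequence $\psi$.
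\end{proof}

\begin{lemma}\label{floor}
We have $W\ge\kappa/P^2$.
\end{lemma}
\begin{proof}
Put $\beta:=\kappa/P^2$. We first show that
\begin{align}
W_\flat(x_+)\ge\beta\qquad\text{and}\qquad\Lambda(x_*,x_+)\ge\beta .
\label{two}
\end{align}
The ratio $((2-r)x-1)/(x-r)$ is non-decreasing in $x>r$.
As $x_-\ge2-r$ and $x_+\ge1/r$, we get
\begin{align*}
\frac{P}{x_+-r}\ge\frac2{1+r},\qquad
\frac{x_+^2+1}{x_*^2-1}\ge\frac{1+r^2}{1-r^2},\qquad
\frac1\kappa\ge\frac{(1-r)(3-r)}{5-4r+r^2}.
\end{align*}
The first of these gives $W_\flat(x_+)\ge\beta$. Together they give
\begin{align*}
\frac{\Lambda(x_*,x_+)}\beta=\frac{(x_+^2+1)P^2}{(x_*^2-1)(x_+-r)^2\kappa}
\ge\frac{4(1+r^2)(3-r)}{(1+r)^3(5-4r+r^2)} .
\end{align*}
In the last fraction, the numerator exceeds the denominator by
$(1-r)^2(7-r-r^2-r^3)\ge0$. This proves~(\ref{two}).

By Lemma~\ref{near} and~(\ref{two}), $W\ge\beta$ at points of $I$ with phase at most
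$\rho$. Any other generic point belongs to a run $\xi_0,\dots,\xi_\ell$ of generic points
with $\xi_{i+1}=\phi_0(\xi_i)$, $\Theta(\xi_0)\le\rho$ and $\xi_\ell<x_*$.
(The phases along the run increase in steps of $\rho$.)
The next point $\xi_{\ell+1}:=\phi_1(\xi_\ell)$ has phase below $\rho$.
Write $W_i:=W(\xi_i)$ and $\Lambda_i:=\Lambda(\xi_i,h(\xi_i))$.
Then $W_0\ge\beta$ and $W_{\ell+1}\ge\beta$, while~(\ref{Wrec}) says
\begin{align}
W_i=(1-\xi_i^{-2})\Lambda_i+\xi_i^{-2}W_{i+1}\qquad\text{for $0\le i\le\ell$.}
\label{average}
\end{align}
Now $\Lambda_\ell\ge\Lambda(x_*,x_+)\ge\beta$. So by Lemma~\ref{concave} there is a
$j\le\ell$ with $\Lambda_i<\beta$ for $i<j$ and $\Lambda_i\ge\beta$ for $i\ge j$.
Using~(\ref{average}) backwards from $W_{\ell+1}$ gives $W_i\ge\beta$ for $i\ge j$.
Using it forwards from $W_0$ gives $W_i\ge\beta$ for $i\le j$.
\end{proof}

\begin{lemma}\label{far}
We have $W\ge W_\flat$ on $[x_+,\infty)$.
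\end{lemma}
\begin{proof}
As $W$ is periodic and $W_\flat$ decreases, it suffices to show that
$W(x)\ge W_\flat(x+\delta)$ for generic $x\in I$.
We use induction on the number of leading 0s of $u(x)$.
Put $\xi:=x+\delta-r$. If $\xi\ge P$ then Lemma~\ref{floor} gives the claim,
so assume $\xi<P$.

We have $W(\phi_1(x))\ge W_\flat(\phi_1(x))$. This follows from Lemma~\ref{near} if
$u(x)$ begins with 1, and from the inductive hypothesis at $\phi_0(x)$ otherwise.
As $h(x)\le x_+$, equations~(\ref{Wrec}), (\ref{Krec}) and~(\ref{K1c}) give
\begin{align*}
W(x)\ge K(x,1c)=\frac{x_+^2+\kappa+1}{(xx_+-1)^2}.
\end{align*}
Put $q:=x_+/x_-$. Since $x_+-r\ge P/x_-$ and $\xi<P$,
\begin{align*}
\frac{xx_+-1}{\xi}=x_+-\frac{x_+(x_+-r)-P}{\xi}\le x_+-(q-1)=1+zq .
\end{align*}
On the other hand, C1 and~(\ref{simple}) give
\begin{align*}
\frac{x_+^2+1}{\kappa}\ge\frac{x_-^2+1+x_-^2(q^2-1)}{\bar\kappa}
&\ge z(x_-+1)+zx_-(q^2-1)\\
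&=z(1+q^2)+z^2q^2\ \ge\ (1+zq)^2-1 .
\end{align*}
Therefore $W(x)\ge\kappa/\xi^2=W_\flat(x+\delta)$.
\end{proof}

\section{The Exchange Inequality}\label{sec:exchange}
We prove Proposition~\ref{exchange} for an arbitrary certificate.

\subsection{The Effect of an Exchange}
In addition to $\varepsilon,Q,R$, put
\begin{align*}
\sigma:=s+x_+,\qquad T:=s(s+\delta)-1=P+\sigma\varepsilon,\qquad\tau:=x_-\varepsilon/P .
\end{align*}
Then $R=P(1+\tau)$ and $QR=PT+\varepsilon^2$. By periodicity,
\begin{align*}
M(s):=\Phi(s+\delta)-\Phi(s)=\int_{\phi_0(s+\delta)}^{\phi_1(s)}W .
\end{align*}
The limits of this integral are $r+R/(s+\delta)$ and $r+Q/s$.
So the same integral of $W_\flat$ is
\begin{align*}
M_\flat(s)=\frac{\kappa\delta T}{QR}=M_0-\frac{\kappa\delta\varepsilon^2}{PQR},
\qquad\text{where }M_0:=\frac{\kappa\delta}P .
\end{align*}
By C3, $M\le M_\flat\le M_0$ on $[1,x_-]$ and $M\ge M_\flat$ on $[x_-,\infty)$.
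In particular $M(x_-)=M_0$. For $1\le y\le x_-\le s$, direct calculation gives
\begin{align}
D(s+\delta,y)-D(s,y+\delta)
=\frac{\delta(s-y)(s+y+\delta)}{((s+\delta)y-1)(s(y+\delta)-1)}+M(s)-M(y).
\label{diff}
\end{align}
Taking $s=x_-$ proves Claim~1.

The fraction in~(\ref{diff}) decreases in $y$ on $[1,x_-]$, and equals
$\delta\varepsilon\sigma/(QR)$ at $y=x_-$. So~(\ref{diff}) is at least
\begin{align}
B(s):=\frac{\delta\varepsilon\sigma}{QR}+M(s)-M_0
=M(s)-M_\flat(s)-\frac{\delta\varepsilon(\kappa\varepsilon-\sigma P)}{PQR}.
\label{B}
\end{align}

\subsection{Proof of Claim 2}
\begin{proof}
Let $x=s+\delta\in(x_+,\bar x]$, so that $\varepsilon>0$.
We show that either $B(s)>0$ or $D(\cdot,y)$ is strictly increasing near $x$.

\medskip\noindent{\it First case: $\kappa\varepsilon<\sigma P$.}
Then $B(s)>0$ by~(\ref{B}), as $M(s)\ge M_\flat(s)$.

\medskip\noindent{\it Second case: $\kappa\varepsilon\ge\sigma P$ and $\varepsilon<\delta R$.}
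As $\sigma>2x_-$, we have
\begin{align}
\kappa\tau>2x_-^2\qquad\text{and}\qquad\tau<\delta x_-(1+\tau).
\label{open}
\end{align}
These inequalities persist near $s$. So it suffices to show that they imply
$\partial_xD(x,y)>0$ almost everywhere.

The second is equivalent to $\varepsilon<\delta R$, and so to $\phi_0(x)<\phi_1(x_-)$.
Then C3 gives $W(\phi_0(x))/x^2\le\kappa/R^2$.
Using C4 and $g(x,y)\le g(x,1)=2/(x-1)^2$, we get
\begin{align*}
R^2\,\partial_xD(x,y)=R^2\left\{W(x)-\frac{W(\phi_0(x))}{x^2}-g(x,y)\right\}
\ge\kappa\tau(2+\tau)-\frac{2R^2}{(x-1)^2}.
\end{align*}
By~(\ref{simple}) and~(\ref{open}), $2x_-z<\tau<\delta x_-(1+\tau)$.
Hence $z/(z+\delta)<(1+\tau)/(3+\tau)$, and
\begin{align*}
\frac R{x-1}=x_-+\frac z{x-1}\le x_-\left(1+\frac z{z+\delta}\right)
\le x_-\frac{2(2+\tau)}{3+\tau}\le x_-\sqrt{2+\tau}.
\end{align*}
The last step uses $4(2+\tau)\le(3+\tau)^2$. Therefore
$R^2\partial_xD\ge(\kappa\tau-2x_-^2)(2+\tau)>0$.

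\medskip\noindent{\it Third case: $\kappa\varepsilon\ge\sigma P$ and $\varepsilon\ge\delta R$.}
As $1\le x\le\bar x$, we have $x\le\phi_1(x)$. So
$s\le\phi_0(x)=x_-+r-1/x\le x_-+1/x_--1/x$, which rearranges to
\begin{align}
\varepsilon R\le\delta .
\label{range}
\end{align}
With $\varepsilon\ge\delta R$, this gives $R\le1$. Consequently
\begin{align*}
sx_-<R+1\le2,\qquad\sigma=x+x_-\le xx_-+1\le3,\qquad sx_-\le\sigma^2/4\le3\sigma/4 .
\end{align*}
Put $\varepsilon_1:=\sigma Pz/x_-$. Then $zPs\le\frac34\varepsilon_1$, and~(\ref{simple})
gives $\varepsilon_1\le\sigma P/\kappa\le\varepsilon$. In particular
\begin{align*}
\frac Qs-P=\frac{\varepsilon-zPs}{sx_-}>0 ,
\end{align*}
so the upper limit of the integral $M(s)$ exceeds $r+P$.
We distinguish two positions of its lower limit.

Say $R/x\le P$. We use C3 below $r+P$ and C4 above it, to obtain
\begin{align*}
M(s)-M_\flat(s)\ge\kappa\int_P^{Q/s}\left(\frac1{P^2}-\frac1{\xi^2}\right)d\xi
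=\frac{\kappa(\varepsilon-zPs)^2}{sx_-^2P^2Q}.
\end{align*}
Now $R^2\ge4x_-P\varepsilon\ge4x_-P\delta R$, so $R\ge4\delta x_-P>2\delta sx_-^2P$. Also
\begin{align*}
(\varepsilon-zPs)^2\ge(\varepsilon-\tfrac34\varepsilon_1)^2
=\tfrac34\varepsilon(\varepsilon-\varepsilon_1)+(\tfrac12\varepsilon-\tfrac34\varepsilon_1)^2 .
\end{align*}
As $\kappa\varepsilon_1\le\sigma P$, it follows that
\begin{align*}
M(s)-M_\flat(s)>\frac{2\kappa\delta(\varepsilon-zPs)^2}{PQR}
\ge\frac{\kappa\delta\varepsilon(\varepsilon-\varepsilon_1)}{PQR}
\ge\frac{\delta\varepsilon(\kappa\varepsilon-\sigma P)}{PQR}.
\end{align*}
So $B(s)>0$.

Say instead that $R/x>P$. We claim that $z\sigma\le\frac12$.
If not, then $z>\frac16$, so $x_-^2-1>\frac13$, and $\tau\ge z\sigma>\frac12$.
As $P=\delta x_-+(x_-^2-1)$, we get $P^2\ge4\delta x_-(x_-^2-1)>\frac43\delta x_-$.
Then $\varepsilon R=\tau(1+\tau)P^2/x_->\delta$, which contradicts~(\ref{range}).
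This proves the claim. Since $\varepsilon\ge\varepsilon_1\ge2zP$, we have
\begin{align*}
T-sR=\varepsilon(1-z\sigma)-zP\ge0 .
\end{align*}
The interval of integration for $M(s)$ has length $\delta T/(sx)$. So C4 gives
\begin{align*}
M(s)\ge\frac{\kappa\delta T}{P^2sx}>M_0\frac T{sR}\ge M_0 ,
\end{align*}
and $B(s)>0$ by~(\ref{B}).
\end{proof}
\end{document}
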